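# A LOWER BOUND FOR THE SMOOTH APPROXIMATION OF NESTED KINKS

Claude

*Autonomous unpublished manuscript*

This paper shows that smoothing a convex function one kink at a time can be polynomially worse than optimal smoothing. We construct a piecewise linear convex function of $n$ variables and consider all approximations built from affine functions by addition and convex smoothing of pairwise maxima. For every such formula of quasi-polynomial size or polylogarithmic depth, the product of the uniform error and the Euclidean Lipschitz constant of the gradient exceeds the optimum by a factor $n^{1/3}$, up to logarithms. Bertsekas' quadratic approximation attains this factor on the example.

## 1. Introduction

A nondifferentiable cost function is often minimized by replacing it with a smooth one. For convex problems the efficiency of this approach is governed by a trade-off between accuracy and curvature [4, 17]. Call a differentiable function $F$ an *$(\varepsilon,L)$-approximation* of $g:\mathbf R^n\to\mathbf R$ if $|F-g|\le\varepsilon$ everywhere and $\nabla F$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$. At a given accuracy, the standard iteration bound for the accelerated gradient method is proportional to $\sqrt{\varepsilon L}$. If $g$ is convex and $R$-Lipschitz, its Moreau envelope, shifted by a constant, achieves

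$$\varepsilon L\le R^2/4. \tag{1}$$

However, each evaluation of the envelope requires the solution of an optimization problem.

The method of Bertsekas [5] produces an explicit formula instead. One writes $g$ in terms of the *simple kink* $\gamma[r]=\max\{0,r\}$, using for example the recursion

$$\max\{f_1,\dots,f_m\}=f_1+\gamma\big[\max\{f_2,\dots,f_m\}-f_1\big], \tag{2}$$

and replaces each kink by

$$\tilde\gamma[r,y,c]=\max_{0\le\lambda\le1}\Big\{\lambda r-\frac{(\lambda-y)^2}{2c}\Big\},\qquad 0\le y\le1,\quad c>0. \tag{3}$$

For a class of problems without nesting, [5] proves an error bound of order $1/c$. It also anticipates ill-conditioning as $c$ grows, and observes that many other functions could replace (3).

We ask how close this approach can come to (1). Each kink may have its own smoothing function, and the formula may be rewritten, provided that its convexity still follows from its construction. To be precise, call a convex function $h:\mathbf R\to\mathbf R$ an *approximate kink* if $h-\gamma$ is bounded. Examples are $\gamma$ itself, the function (3), $\ln(1+e^r)$, and $(r+\sqrt{r^2+1})/2$. We define *convex expressions* and their *branching numbers* $B$ recursively.

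(a) An affine function is a convex expression, with $B=1$.

(b) A finite sum of convex expressions is a convex expression. Its branching number is the largest of those of its terms.

(c) If $F_1,F_2$ are convex expressions and $h$ is an approximate kink, then $F_1+h[F_2-F_1]$ is a convex expression, with $B=B(F_1)+B(F_2)$.

Positive multiples and affine changes of variables can be absorbed without changing $B$. If an expression, written out as a tree, uses rule (c) $N$ times with nesting depth $D$, then

$$B\le\min\{N+1,\ 2^D\}. \tag{4}$$

In particular, an input convex network [1] with $D$ layers of rectified, softplus or rank-two maxout units has $B\le2^D$, whatever its width.

For a sum of kinks of affine functions, $g(x)=\sum_i\gamma[\langle a_i,x\rangle+b_i]$, little is lost. By the $\pi/2$ theorem [16], some matrix $\operatorname{diag}(1/c_i)$ dominates the Gram matrix of the $a_i$ and has trace at most $(\pi/2)\max|\sum_i\pm a_i|^2\le2\pi R^2$. Using these $c_i$ and $y=1/2$ in (3), and adding a constant, gives $\varepsilon L\le\pi R^2/8$.

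Our main result is that nesting changes this. For $n=3q^3$, with $q$ prime, we construct an $R$-Lipschitz sum of maxima of sums of kinks such that every convex expression that is an $(\varepsilon,L)$-approximation of it satisfies

$$\varepsilon L\ \ge\ \text{const}\cdot\frac{n^{1/3}}{(1+\ln B)^{3/2}\log n}\,R^2. \tag{5}$$

The expression need not be derived from the given formula for $g$. Thus reaching (1), even up to a constant factor, requires nesting depth $n^{2/9-o(1)}$ and a formula with $\exp(n^{2/9-o(1)})$ kinks. On the other hand, (2) and (3) already achieve $\varepsilon L=O(n^{1/3}R^2)$ on the example.

The closest earlier lower bound is that of Kornowski and Shamir [13]. Under translation invariance and locality assumptions, they show that efficient oracle methods for smoothing nonconvex Lipschitz functions cannot substantially improve on the factor $\sqrt n$ of randomized smoothing [7]. Access to a formula can circumvent oracle restrictions on smoothing, as Jordan et al. [12] show in the deterministic setting by smoothing individual kinks. Our function is convex and explicitly known, and no restriction is placed on the work spent in finding its approximation.

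Samakhoana and Grimmer [18, 19] study optimal smoothings without restricting their formulas. Recursive smoothing on trees appears in [10], and its entropy version is nearly optimal in norms adapted to sequential games [8]. Lower bounds for input convex networks have been obtained from polyhedral geometry [2] and from extension complexity [9]. The obstruction here is different: our function has a short convex expression, and its Moreau envelope is the value of a small quadratic program.

Section 2 gives the example and states the results. Section 3 develops four properties of convex expressions, which are combined in Section 4 to prove (5). Section 5 discusses the scope of the bound.

## 2. The example and some approximation results

Let $q$ be a prime and let $\mathbf F_q$ be the field with $q$ elements. We call the elements of $\mathbf F_q^3$ *points*, and the first coordinate of a point its *layer*. A *row* is a pair $d=(a,b)\in\mathbf F_q^2$. Each row has $q$ *lines* $(d,j)$, $j\in\mathbf F_q$, and the line $(d,j)$ consists of the points

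$$p(d,j,t)=(0,\ j,\ aj+b)+t\,(1,a,a^2),\qquad t\in\mathbf F_q .$$

A point is *adjacent* to a row if it lies on one of the lines of that row. Thus $(t,i,i')$ is adjacent to $(a,b)$ exactly when $i'=ai+b$. It follows that:

- each point is adjacent to $q$ rows;
- each row is adjacent to $q$ points in each layer, one on each of its lines;
- two distinct rows have at most one common adjacent point in each layer.

We use variables $x_p$, $s_{d,j}$ and $v_{d,t}$, so that $n=3q^3$, and define

$$g(x,s,v)=\sum_d\ \max_j\Big\{s_{d,j}+\sum_t\big|x_{p(d,j,t)}+v_{d,t}\big|\Big\}. \tag{6}$$

The incidence structure is a Wenger graph [20], and (6) is modeled on the finite field Kakeya maximal function [15]. The character calculation in the next proof is standard; see [6].

**Proposition 2.1.** *The function (6) is $R$-Lipschitz with $R^2=5q^3$. Every $(\varepsilon,L)$-approximation of it satisfies $\varepsilon L\ge q^3/4$, and for every $\varepsilon>0$ there is one with $\varepsilon L\le5q^3/4$.*

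**Proof.** For a function $u$ on the points, write $u(d,j)=\sum_tu_{p(d,j,t)}$. For fixed $a$, the lines $((a,b),j)$ are the cosets of the subspace spanned by $(1,a,a^2)$. Hence

$$\sum_{b,j}u((a,b),j)^2=q\,|\Pi_au|^2,$$

where $\Pi_a$ is the orthogonal projection on the functions constant on these cosets. This projection retains the character with frequency $(k_0,k_1,k_2)$ exactly when $k_0+k_1a+k_2a^2=0$. A nonzero frequency is retained for at most two values of $a$. So if $u$ has mean zero, then $\sum_{d,j}u(d,j)^2\le2q|u|^2$.

Now choose one line $j_d$ in each row. If $u$ is constant, then $\sum_du(d,j_d)^2=q|u|^2$. Splitting a general $u$ into its constant and mean zero parts gives $\sum_du(d,j_d)^2\le3q|u|^2$.

For $e=(x,s,v)$ put

$$S_d(e)=\max_j\Big\{|s_{d,j}|+\sum_t\big(|x_{p(d,j,t)}|+|v_{d,t}|\big)\Big\}.$$

Taking $u_p=|x_p|$, we obtain

$$\Big(\sum_dS_d(e)^2\Big)^{1/2}\le|s|+\sqrt{3q}\,|x|+\sqrt q\,|v|\le\sqrt{5q}\,|e|. \tag{7}$$

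A displacement $e$ changes $g$ by at most $\sum_dS_d(e)\le q\sqrt{5q}\,|e|$. This gives the Lipschitz bound and, by (1), the last assertion.

Finally, on the line $x_p=rq^{-3/2}$, $s=v=0$, which has unit speed in $r$, we have $g=q^{3/2}|r|$. Taking a second difference of an $(\varepsilon,L)$-approximation gives $2q^{3/2}r-4\varepsilon\le Lr^2$ for all $r>0$. Hence $\varepsilon L\ge q^3/4$. ∎

Since $g$ is positively homogeneous, replacing $F$ by $F(\lambda\,\cdot)/\lambda$ changes $(\varepsilon,L)$ to $(\varepsilon/\lambda,\lambda L)$. We may therefore prescribe $\varepsilon>0$ without affecting $\varepsilon L$ or $B$.

**Proposition 2.2.** *For every $\varepsilon>0$, applying (2) and (3) to (6), with one value of $c$ for the absolute values and another for the maxima, yields an $(\varepsilon,L)$-approximation with $B=2q$ and $\varepsilon L\le28q^4$.*

**Proof.** Replace $|r|$ by $r+\tilde\gamma[-2r,1,1]$. This function lies between $|r|-1/2$ and $|r|$, has slope in $[-1,1]$, and has second derivative at most $4$. For a fixed row $d$, let $f_1,\dots,f_q$ be the resulting approximations of the terms in braces in (6). Set

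$$\Phi_q=f_q,\qquad \Phi_j=f_j+\tilde\gamma[\Phi_{j+1}-f_j,\,1,\,1/q].$$

Then $\max\{\Phi_{j+1},f_j-q/2\}\le\Phi_j\le\max\{\Phi_{j+1},f_j\}$, so $\Phi_1$ is within $q/2$ of $\max_jf_j$. The sum $F$ of the functions $\Phi_1$ over all rows is therefore within $q^3$ of $g$.

Along a line with direction $e=(x,s,v)$, all these functions are continuously differentiable and piecewise polynomial. The first derivatives of $f_j$ and $\Phi_j$ are bounded in absolute value by $S_d(e)$. Hence, except at finitely many points,

$$\Phi_j''\le\max\{\Phi_{j+1}'',f_j''\}+4S_d(e)^2/q,$$

and so

$$\Phi_1''\le8\max_j\sum_t\big(x_{p(d,j,t)}^2+v_{d,t}^2\big)+4S_d(e)^2 .$$

Each point is adjacent to $q$ rows. Summing over $d$ and using (7) gives $F''\le28q|e|^2$. As $F$ is convex, we may take $L=28q$. Rescaling completes the proof. ∎

The following is our main result. It is proved in Section 4.

**Proposition 2.3.** *Let $F$ be a convex expression with branching number $B$. If $F$ is an $(\varepsilon,L)$-approximation of (6), then*

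$$\varepsilon L\ \ge\ \frac{10^{-15}\,q^4}{(1+\ln B)^{3/2}\log_2q}. \tag{8}$$

No attempt has been made to optimize the constant.

**Corollary 2.4.** *Fix $0<\eta\le1/3$. A convex expression that approximates (6) with $\varepsilon L=O(n^{1/3-\eta}R^2)$ has nesting depth $D$ and number of kinks $N$ satisfying*

$$\min\{D,\ \ln N\}=\Omega\big(n^{2\eta/3}/(\log n)^{2/3}\big)\qquad\text{as }q\to\infty .$$

**Proof.** Combine (4) and (8), using $n=3q^3$ and $R^2=5q^3$. ∎

The idea behind (8) is as follows. Each line carries $q$ kinks, so a small error requires most of them to remain sharp. When the maximizing lines of many rows meet at one point, the curvatures of their kinks at that point add. A good approximation must therefore treat these crowded points differently from the others. But whether a point is crowded depends on only a fraction $1/q$ of the rows. We show that an expression with small branching number cannot respond adequately to so small a change.

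## 3. Multipliers and paths in a convex expression

We regard an expression $G$ as a rooted tree with leaves, sum nodes and kink nodes. The root is denoted by $o$, the function at a node $u$ by $G_u$, and the children of a kink node $u$ by $u'$ and $u''$.

The conjugate $h^*$ of an approximate kink is finite and continuous on $[0,1]$, and infinite elsewhere. Thus at a kink node

$$G_u=\max_{0\le y\le1}\big\{(1-y)G_{u'}+yG_{u''}-h_u^*(y)\big\}. \tag{9}$$

In particular every $G_u$ is convex. The maximizing $y$ plays the role of the multiplier in [5].

In this section the variables $z_{ij}$ are divided into finitely many groups $i\in I$. For $w\in\mathbf R_+^I$ let

$$\Delta(w)=\Big\{\pi\ge0:\ \sum_j\pi_{ij}=w(i)\ \text{ for all }i\Big\}.$$

Our first step combines the removal of negative coefficients in [9, Proposition 3.2] with the degree bookkeeping used for monotone circuits [11].

**Proposition 3.1.** *Let $G$ be a convex expression such that $G(z)-\sum_i\max_jz_{ij}$ is bounded. Without changing the function or increasing $B$, one can rewrite $G$ so that its nodes carry weights $w_u\in\mathbf R^I_+$ with the following properties.*

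*(i) $w_o(i)=1$ for all $i$.*

*(ii) The weight of a sum node is the sum of the weights of its children.*

*(iii) A kink node and its two children have the same nonzero weight.*

*(iv) Each leaf has the form $az_{ij}+b$ with $a\ge0$. Its weight is $a$ in group $i$ and zero in the other groups.*

*Every subgradient of $G_u$ then lies in $\Delta(w_u)$. This remains true if the $h_u$ are replaced by other approximate kinks.*

**Proof.** Associate a polytope $P(G)$ with each expression by taking the gradient at a leaf, the Minkowski sum at a sum node, and the convex hull of the union at a kink node. By induction, $G$ differs from the support function of $P(G)$ by a bounded function. Hence all subgradients of $G$ lie in $P(G)$, and the hypothesis gives $P(G)=\Delta(1,\dots,1)$.

We show by induction on the height that any expression with $P(G)\subset\Delta(w)$ can be rewritten to satisfy (ii)–(iv) with root weight $w$. If $w=0$, the function is constant and we replace it by a leaf. An affine function is split into its individual terms. At a kink node, the polytopes of both children lie in $\Delta(w)$, and the induction hypothesis applies to them.

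Suppose that $G=\sum_kG_k$. Let $l^k$ be the vector of coordinatewise minima over $P(G_k)$. Then $l=\sum_kl^k$ is the corresponding vector for $P(G)$, so $l\ge0$. Each functional $\sum_j\pi_{ij}$ is constant on $P(G)$, and hence on each of its Minkowski summands. Therefore $P(G_k)-l^k\subset\Delta(w^k)$ for some $w^k$. Write

$$G(z)=\langle l,z\rangle+\sum_k\big(G_k(z)-\langle l^k,z\rangle\big).$$

A linear function can be subtracted from an expression without changing its tree: pass it to one child of a sum node and to both children of a kink node. The induction hypothesis thus applies to each term, and the weights add up to $w$.

Finally, (ii)–(iv) imply $P(G_u)\subset\Delta(w_u)$, and $P(G_u)$ does not depend on the choice of approximate kinks. ∎

For the rest of this section $G$ has the above form. A *load* is a function on the nodes of the form $m_u=\sum_ia_iw_u(i)$, where $a\ge0$ and $a\neq0$. We fix one load $M$ whose coefficients are all positive.

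Suppose that multipliers $y_u\in(0,1)$ are given at the kink nodes. Put $\alpha_o=1$. Let the children of a sum node inherit its value of $\alpha$, and at a kink node put

$$\alpha_{u'}=(1-y_u)\alpha_u,\qquad\alpha_{u''}=y_u\alpha_u .$$

The *$m$-path* is the random path from the root that chooses a child of a sum node with probability proportional to its load $m$, and moves from a kink node $u$ to $u''$ with probability $y_u$. It visits $u$ with probability $\alpha_um_u/m_o$.

Induction on the tree gives $\sum_{\text{leaves}}m_u\le Bm_o$. Let $H(y)=-y\ln y-(1-y)\ln(1-y)$. Computing the expectation of $\ln(1/\alpha)$ at the end of the $m$-path, and applying Jensen's inequality, we obtain

$$\sum_{\text{kinks}}\alpha_um_uH(y_u)=\sum_{\text{leaves}}\alpha_um_u\ln\frac1{\alpha_u}\le m_o\ln B. \tag{10}$$

We next make the multipliers stable by adding entropy, a device familiar from [10, 14, 17]. Given $\theta>0$, replace each $h_u$ by

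$$\hat h_u(r)=\max_{0\le y\le1}\{yr-h_u^*(y)+\theta M_uH(y)\}, \tag{11}$$

and denote the resulting functions by $\hat G_u$. The maximizer in (11) is unique, and it is interior because $H$ has infinite slope at the endpoints. Hence each $\hat G_u$ is convex and continuously differentiable. Let $y_u(z)$ be the maximizer for $r=\hat G_{u''}(z)-\hat G_{u'}(z)$. These multipliers define the numbers $\alpha_u(z)$ and the *$m$-path at $z$*.

**Proposition 3.2.** *There holds $0\le\hat G-G\le\theta M_o\ln B$. Moreover, let $\mathcal S$ be a set of nodes containing all leaves, and let $0\le\eta\le1/3$. Suppose that at each kink node $u\notin\mathcal S$, the values of each of $\hat G_{u'}$, $\hat G_{u''}$ at $z$ and at $z'$ differ by at most $\eta\theta M_u$. Then the laws of the first node of $\mathcal S$ on the $m$-paths at $z$ and at $z'$ are within total variation distance $\eta\sqrt{\ln B}$.*

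**Proof.** The inequality $\hat G\ge G$ follows from (9). With the multipliers at $z$,

$$\hat G(z)=\sum_{\text{leaves}}\alpha_uG_u(z)-\sum_{\text{kinks}}\alpha_uh_u^*(y_u)+\theta\sum_{\text{kinks}}\alpha_uM_uH(y_u).$$

By (9), the first two sums together contribute at most $G(z)$. The last is bounded by (10).

The optimality condition in (11) is

$$r-\theta M_u\ln\frac y{1-y}\in\partial h_u^*(y).$$

Since $\partial h_u^*$ is monotone, the log-odds $\ln(y/(1-y))$ are $1/(\theta M_u)$-Lipschitz in $r$. At a kink node outside $\mathcal S$ they therefore change by at most $2\eta<\ln2$ between $z$ and $z'$.

The relative entropy of the two Bernoulli laws is the first order Taylor remainder of $A(a)=\ln(1+e^a)$ between the two log-odds. We have $|A'''|\le A''$ and $A''=y(1-y)\le H(y)/2$. So this relative entropy is at most

$$\tfrac12(2\eta)^2\cdot2\,y_u(z)(1-y_u(z))\le2\eta^2H(y_u(z)).$$

Transitions at sum nodes do not depend on $z$. By the chain rule for relative entropy and (10), the relative entropy of the two stopped paths is at most $2\eta^2\ln B$. Pinsker's inequality completes the proof. ∎

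The next proposition says that paths carry little information about individual inputs as long as their own loads are relatively small. It uses superadditivity of information, as in communication complexity [3]. We write $\mathcal I$ for mutual information.

**Proposition 3.3.** *Let $z$ be a function of finitely many independent random variables $j_d$, each taking finitely many values. For each $d$, let $m^d$ be a load with $m^d_o=1$. Let $\rho>0$, and let $U_d$ be the first node on the $m^d$-path at $z$ that is a leaf or satisfies $m^d_u\ge\rho M_u$. Then*

$$\sum_d\mathcal I(j_d;U_d)\le\rho M_o\ln B. \tag{12}$$

**Proof.** Put $\bar\alpha_u=\mathbf E\,\alpha_u(z)$. These numbers are generated by the multipliers $\bar y_u=\bar\alpha_{u''}/\bar\alpha_u$, so (10) applies to them.

Let $\nu_u$ be the law of $(j_d)_d$ that has density $\alpha_u(z)/\bar\alpha_u$ with respect to the original law. For any load, this is the conditional law given that the path visits $u$. Let $\kappa_u^d$ be the relative entropy of the $d$th marginal of $\nu_u$ with respect to the law of $j_d$. The original law is a product and the density is at most $1/\bar\alpha_u$, so

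$$\sum_d\kappa_u^d\le\ln(1/\bar\alpha_u). \tag{13}$$

At a kink node, convexity of relative entropy gives

$$e_u^d:=\bar\alpha_{u'}\kappa^d_{u'}+\bar\alpha_{u''}\kappa^d_{u''}-\bar\alpha_u\kappa_u^d\ge0 .$$

At a sum node, $\bar\alpha$ and $\nu$ are inherited and loads add. Also $\kappa^d_o=0$. Telescoping down to the stopping nodes therefore gives

$$\mathcal I(j_d;U_d)=\mathbf E\,\kappa^d_{U_d}=\sum_um^d_ue^d_u,$$

where the sum is over the kink nodes that precede the stopping nodes. At these nodes $m_u^d<\rho M_u$. A second telescoping, this time down to the leaves, yields

$$\mathcal I(j_d;U_d)\le\rho\sum_{\text{kinks}}M_ue_u^d=\rho\sum_{\text{leaves}}\bar\alpha_uM_u\kappa_u^d .$$

Sum over $d$ and apply (13) and (10). ∎

**Proposition 3.4.** *Let $m$ be a load with $m_o=1$ and $m\le KM$. Let $W^1,\dots,W^q$ be loads with $\sum_jW^j\le M$. Then for any multipliers and any $\beta>0$,*

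$$\sum_j\mathbf P\big\{\text{the $m$-path visits a node with }W^j_u>\beta M_u\big\}\le\frac2\beta\big(1+\log_2(KM_o)\big). \tag{14}$$

**Proof.** Along the path put $X=M_u/m_u$ and $Y^j=W_u^j/m_u$. By Proposition 3.1(ii) and (iii), each $Y^j$ is a nonnegative supermartingale. Also $\sum_jY^j\le X$ and $X\ge1/K$.

For each integer $k$ with $0\le k\le\log_2(KM_o)$, let $\tau_k$ be the first time at which $X\le2^{-k}M_o$. Note that $\tau_0=0$. Suppose that $Y^j>\beta X$ at some time, and take the least $k\ge0$ with $X>2^{-k-1}M_o$ at that time. This $k$ is in the stated range, the time is at least $\tau_k$, and $Y^j>\beta2^{-k-1}M_o$.

If $\tau_k$ occurs, then $\sum_jY^j\le2^{-k}M_o$ at time $\tau_k$. By the maximal inequality for nonnegative supermartingales, the probabilities that $Y^j$ exceeds $\beta2^{-k-1}M_o$ at or after $\tau_k$ have sum at most $2/\beta$. Summing over $k$ proves (14). ∎

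## 4. Proof of the lower bound

Let $F$ be as in Proposition 2.3, and put

$$\delta=\frac1{200},\qquad\Lambda=1+\ln B,\qquad K=\Big\lfloor\frac{\delta^4q}{10\Lambda^{3/2}\log_2q}\Big\rfloor. \tag{15}$$

If $K=0$, then (8) follows from $\varepsilon L\ge q^3/4$. We therefore assume $K\ge1$ and rescale so that

$$\varepsilon=\delta Kq^2. \tag{16}$$

We shall prove that $L\ge q/45$. The remaining parameters are

$$\theta=\delta/\Lambda,\qquad\rho=\delta^2/\Lambda^{3/2},\qquad\beta=\delta\rho/K. \tag{17}$$

Fix a set $T$ of $K$ layers, and keep $v_{d,t}=0$ for $t\notin T$. The function $G(s,v)=F(0,s,v)$ is within $\varepsilon$ of

$$g_0(s,v)=\sum_d\max_js_{d,j}+\sum_d\sum_{t\in T}|v_{d,t}| .$$

The expression

$$G\Big(s,\frac{v^+-v^-}2\Big)+\sum_{d}\sum_{t\in T}\frac{v^+_{d,t}+v^-_{d,t}}2$$

satisfies the hypothesis of Proposition 3.1. It has one group $(s_{d,j})_j$ for each row $d$, and one group $(v_{d,t}^+,v_{d,t}^-)$ for each pair $(d,t)$. Denote the resulting weights by $w_u(d)$ and $w_u(d,t)$. For a set $A$ of rows define

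$$W_u(A)=\sum_{d\in A}\Big(w_u(d)+\frac1K\sum_{t\in T}w_u(d,t)\Big).$$

Let $M_u$ be this quantity for the set of all rows, so that $M_o=2q^2$.

Apply (11) and then substitute $v^+=v$, $v^-=-v$. We obtain functions $\hat G_u(s,v)$ with

$$0\le\hat G-G\le2\delta q^2, \tag{18}$$

$$\frac{\partial\hat G_u}{\partial s_{d,j}}\ge0,\qquad\sum_j\frac{\partial\hat G_u}{\partial s_{d,j}}=w_u(d),\qquad|\partial_{d,t}\hat G_u|\le w_u(d,t), \tag{19}$$

where $\partial_{d,t}=\partial/\partial v_{d,t}$.

We evaluate these functions at random arguments. Choose the following independently:

- a uniform $j_d\in\mathbf F_q$ for each row $d$;
- a uniform sign $\sigma_{d,t}$ for each row $d$ and each $t\in T$;
- for each point $p$ in a layer of $T$, a number $\xi_p$ equal to $1$ or $-1$ with probability $1/(2Kq)$ each, and to $0$ otherwise.

Put $\xi_p=0$ in the other layers, and call $p$ *marked* if $\xi_p\ne0$. A row is *free* if no adjacent point is marked. It is *captured by $p$* if $p$ is its only marked adjacent point. Let $C_{d,t}$ be the event that $d$ is captured by a point of layer $t\in T$. Then

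$$\mathbf P\{d\text{ is free}\}=\Big(1-\frac1{Kq}\Big)^{Kq}\ge\frac14,\qquad\mathbf P(C_{d,t})=\frac1K\Big(1-\frac1{Kq}\Big)^{Kq-1}\ge\frac1{3K}. \tag{20}$$

A captured row *selects* its line through the capturing point. Any other row $d$ selects the line $j_d$.

For $\lambda\in\mathbf R$ define $Z^\lambda=(s,v)$ as follows. Set $s_{d,j}=K$ on selected lines and $s_{d,j}=0$ on the others. For $t\in T$, set $v_{d,t}=\lambda\xi_p$ if $d$ is captured by a point $p$ of layer $t$, and $v_{d,t}=\sigma_{d,t}$ otherwise.

**Proposition 4.1.** *There holds*

$$\mathbf E\,G(Z^3)-\mathbf E\,G(Z^0)\ge\big(\tfrac16-2\delta\big)q^2. \tag{21}$$

**Proof.** Write $Z$ for $Z^\lambda$ with $\lambda=2$, and let "avg" denote the average over the $Kq^2$ pairs $(d,t)$ with $t\in T$.

*Step 1: most kinks of free rows have nearly full slope.* By convexity, (16) and (18),

$$g_0(Z)-\langle\nabla\hat G(Z),Z\rangle\le g_0(Z)-\hat G(Z)+\hat G(0)\le2\varepsilon+2\delta q^2\le4\delta Kq^2 .$$

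By (19), the left side is a sum of nonnegative terms, one for each group of variables. When $d$ is free, the term for $(d,t)$ is $1-\sigma_{d,t}\partial_{d,t}\hat G(Z)$. Using (20), we get

$$\operatorname{avg}\ \mathbf E\big[\sigma_{d,t}\,\partial_{d,t}\hat G(Z)\ \big|\ d\text{ free}\big]\ge1-16\delta. \tag{22}$$

*Step 2: the other rows through a point usually have small load.* Let $A(d,j,t)$ be the set of rows other than $d$ that are adjacent to $p(d,j,t)$. For fixed $(d,t)$, these $q$ sets are disjoint.

Consider the $w(d,t)$-path at $Z$, and let $U_{d,t}$ be its first node with $w_u(d,t)\ge\rho M_u$. Such a node exists, since $w_u(d,t)=KM_u$ at the final leaf. Call the path *bad* if, at or before $U_{d,t}$, it visits a node with

$$W_u\big(A(d,j_d,t)\big)>\beta M_u .$$

This event is determined by the pair $(U_{d,t},j_d)$. Let $b_{d,t}$ be its conditional probability given all the variables $j,\sigma,\xi$.

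Fix $t$, $\sigma$ and $\xi$. Then $Z$ is a function of the independent variables $j_d$. By Proposition 3.3, the mean of $\mathcal I(j_d;U_{d,t})$ over $d$ is at most $2\rho\Lambda\le2\delta^2$. By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(U_{d,t},j_d)$ and the product of its marginals is at most $\delta$ on average over $d$.

The marginal law of the path is that of a $w(d,t)$-path with the multipliers $\bar y_u$ from the proof of Proposition 3.3. We apply Proposition 3.4 to it, with $W^j=W(A(d,j,t))$. Under the product law, the bad event then has probability at most

$$\frac{2\big(1+\log_2(2Kq^2)\big)}{\beta q}\le\frac{10\log_2q}{\beta q}\le\delta,$$

by (15) and (17). Thus $\operatorname{avg}\mathbf E\,b_{d,t}\le2\delta$, and by (20)

$$\operatorname{avg}\ \mathbf E[b_{d,t}\mid d\text{ free}]\le8\delta. \tag{23}$$

*Step 3: marking a point nearly preserves the slope.* Fix $(d,t)$ and an outcome in which $d$ is free. Abbreviate

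$$p=p(d,j_d,t),\qquad A=A(d,j_d,t),\qquad\sigma=\sigma_{d,t},\qquad m_u=w_u(d,t).$$

Let $Z'$ be the vector obtained in place of $Z$ when $\xi_p$ is changed from $0$ to $\sigma$. In row $d$, the only change is that $v_{d,t}$ passes from $\sigma$ to $2\sigma$. In the rows of $A$, each $s$-coordinate changes by at most $K$ and each $v$-coordinate by at most $4$. The other rows do not change.

Let $\psi_u(r)$ and $\chi_u(r)$ be the values of $\hat G_u$ at $Z$ and $Z'$, respectively, after resetting $v_{d,t}$ to $r\sigma$. These functions are convex and $m_u$-Lipschitz, and (19) gives

$$|\psi_u(r)-\chi_u(r)|\le4KW_u(A)\qquad\text{for all }r. \tag{24}$$

Let $\mathcal S$ consist of the leaves and of all nodes with $m_u\ge\rho M_u$ or $W_u(A)>\beta M_u$. At a kink node $u\notin\mathcal S$, the value of each child changes between $Z$ and $Z'$ by at most

$$m_u+4KW_u(A)\le(1+4\delta)\rho M_u\le\frac{2\delta}{\sqrt\Lambda}\,\theta M_u .$$

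Let $V$ and $V'$ be the first nodes of $\mathcal S$ on the $m$-paths at $Z$ and $Z'$. By Proposition 3.2, their laws are within total variation distance $2\delta$. The chain rule for derivatives gives

$$\psi_o'(1)=\mathbf E\,\frac{\psi_V'(1)}{m_V},\qquad\chi_o'(2)=\mathbf E\,\frac{\chi_{V'}'(2)}{m_{V'}},$$

where the expectations are over the paths alone. Nodes with $m_u=0$ contribute nothing, by (19). Both ratios lie in $[-1,1]$, so replacing $V'$ by $V$ changes the second expectation by at most $4\delta$.

The event $W_V(A)>\beta M_V$ has probability $b_{d,t}$. Outside this event $m_V\ge\rho M_V$, and (17) and (24) give $|\psi_V-\chi_V|\le4\delta m_V$. By convexity we then have

$$\chi_V'(2)\ge\chi_V(2)-\chi_V(1)\ge\psi_V(2)-\psi_V(1)-8\delta m_V\ge\psi_V'(1)-8\delta m_V .$$

Combining these estimates,

$$\sigma\,\partial_{d,t}\hat G(Z')\ge\sigma\,\partial_{d,t}\hat G(Z)-12\delta-2b_{d,t}. \tag{25}$$

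*Step 4: summation over captured rows.* Given $C_{d,t}$, the capturing point is uniform among the $q$ points of layer $t$ adjacent to $d$, and its sign is uniform. The other points adjacent to $d$ are unmarked, all remaining variables have their original law, and $j_d$ and $\sigma_{d,t}$ do not enter $Z$. Hence the law of $(Z',\sigma)$ given that $d$ is free equals the law of $(Z,\xi_p)$ given $C_{d,t}$, where $p$ now denotes the capturing point. By (22), (23) and (25),

$$\operatorname{avg}\ \mathbf E\big[\xi_p\,\partial_{d,t}\hat G(Z)\ \big|\ C_{d,t}\big]\ge1-44\delta\ge\tfrac12 .$$

Let $\varphi(\lambda)=\mathbf E\,\hat G(Z^\lambda)$. The probability of $C_{d,t}$ does not depend on $(d,t)$, so (20) gives

$$\varphi'(2)=\sum_{d,t}\mathbf P(C_{d,t})\,\mathbf E\big[\xi_p\,\partial_{d,t}\hat G(Z)\ \big|\ C_{d,t}\big]\ge q^2/6 .$$

The function $\varphi$ is convex. It is also even, because $\xi$ and $-\xi$ have the same law. Therefore

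$$\varphi(3)-\varphi(0)\ge\varphi(3)-\varphi(2)\ge q^2/6,$$

and (21) follows from (18). ∎

The passage from $Z^0$ to $Z^3$ changes on the order of $q^2$ coordinates of $v$. Almost the same effect is produced by changing about $q$ coordinates of $x$, namely those of the marked points. This is where the smoothness of $F$ enters.

**Proposition 4.2.** *There holds*

$$\mathbf E\,G(Z^3)-\mathbf E\,G(Z^0)\le\tfrac92Lq+7\delta q^2. \tag{26}$$

**Proof.** Put $X=(0,Z^3)$ and $X'=(3\xi,Z^0)$. The vector $Z^0$ depends on which points are marked, but not on the signs of the marks. Since $\mathbf E|\xi|^2=q$ and $\nabla F$ is $L$-Lipschitz,

$$\mathbf E\,F(X')\le\mathbf E\,G(Z^0)+\tfrac92Lq. \tag{27}$$

Since $F$ is convex and $F-g$ is bounded, $\nabla F(X)$ lies in the polytope whose support function is $g$. So there are numbers $\mu_{d,j}\ge0$ with $\sum_j\mu_{d,j}=1$, and numbers $\zeta_{d,j,t}\in[-1,1]$, such that for all $(x,s,v)$

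$$\langle\nabla F(X),(x,s,v)\rangle=\sum_{d,j}\mu_{d,j}\Big(s_{d,j}+\sum_t\zeta_{d,j,t}\,(x_{p(d,j,t)}+v_{d,t})\Big). \tag{28}$$

Let $\bar\mu_d$ be the sum of the $\mu_{d,j}$ over the unselected lines of row $d$. By (28) and convexity,

$$K\sum_d\bar\mu_d\le g(X)-\langle\nabla F(X),X\rangle\le g(X)-F(X)+F(0)\le2\varepsilon .$$

Thus $\sum_d\bar\mu_d\le2\delta q^2$.

We now apply (28) to $X-X'$, whose $s$-component is zero. For this vector the quantity $\sum_t|x_{p(d,j,t)}+v_{d,t}|$ takes the following values. In a captured row, it is $0$ on the selected line and $3$ on each other line. In any other row it is $3n_{d,j}$, where $n_{d,j}$ is the number of marked points on the line $(d,j)$. Using $k\le1+\binom k2$ for integers $k\ge0$, we obtain

$$F(X)-F(X')\le\langle\nabla F(X),X-X'\rangle\le3\sum_d\Big(\bar\mu_d+n_{d,j_d}+\sum_j\binom{n_{d,j}}2\Big).$$

Here $\mathbf E\,n_{d,j_d}=1/q$ and $\mathbf E\binom{n_{d,j}}2\le1/(2q^2)$. The expectation of the right side is therefore at most $6\delta q^2+9q/2$. This is at most $7\delta q^2$, since $K\ge1$ implies $q\ge10\delta^{-4}$. As $F(X)=G(Z^3)$, inequality (27) now gives (26). ∎

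**Proof of Proposition 2.3.** By (21) and (26),

$$\tfrac92Lq\ge\big(\tfrac16-9\delta\big)q^2\ge q^2/10,$$

so $L\ge q/45$. Since $K\ge1$, it is at least half the quantity rounded down in (15). By (16),

$$\varepsilon L\ge\frac{\delta Kq^3}{45}\ge\frac{\delta^5}{900}\cdot\frac{q^4}{\Lambda^{3/2}\log_2q}.$$

As $\delta^5/900>10^{-15}$, this proves (8). ∎

## 5. Scope of the results

For the function (6), Propositions 2.2 and 2.3 show that the quadratic approximation of [5] is optimal, up to logarithmic factors, among convex expressions of quasi-polynomial size or polylogarithmic depth. Within this class, no choice of approximate kinks, multipliers or representation removes the factor $n^{1/3}$.

For other functions the loss cannot exceed the order $\sqrt n$ of randomized smoothing [7], provided that sums of unlimited length are allowed. Indeed, let $g$ be an $R$-Lipschitz convex expression with exact kinks. Replace them by sufficiently sharp softplus functions. The result is arbitrarily close to $g$, is still $R$-Lipschitz, and has bounded third derivatives. Averaging it over Gaussian shifts of standard deviation $r$ adds an error of at most $rR\sqrt n$ and bounds the Hessian by $\sqrt{2/\pi}\,R/r$. A sufficiently fine finite quadrature then gives $\varepsilon L\le\sqrt n\,R^2$ with the same branching number. We do not know whether the worst exponent is $1/3$, $1/2$ or an intermediate value.

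The lower bound concerns a single uniform approximation. It does not limit the speed of the multiplier iteration of [5], which can converge without driving the uniform error to zero. It does not apply to formulas that subtract nonlinear terms other than through rule (c). It also leaves open whether a convex program of polynomial length, with shared subexpressions and depth of order $n^{2/9}$ or more, can attain (1) up to a constant.
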